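# On the error bounds for large scale correlation detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work revisits the main result of Bassi and Hero, which bounds the Type I and Type II error probabilities of a correlation test on $p$ variates and $n$ samples with exponents of order $p^2$. That result is false as stated, so no proof at full strength exists: each of its three inequalities fails for normal data, at every $n\ge2$. Corrected bounds are given with short proofs. For normal data and a fixed threshold, the Type I exponent has order $np$, and the worst-case Type II exponent has order $n$. Neither order can be improved.**

## I. Introduction

In genomics, finance and network monitoring, the number $p$ of recorded variables often far exceeds the number $n$ of observations. A first question about such data is whether any correlation is present. One would like to know how far a large $p$ can compensate for a small $n$ in answering it.

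Bassi and Hero [1] threshold the average squared distance between the U-scores of [2]. Their main result, [1, Prop. 5], asserts error exponents of order $p^2$ for fixed $n$. This work disproves that statement and proves a replacement. The replacement needs no resampling, exchangeability or negative association. Its exponential Type II bound assumes normal data, and some restriction on the elliptical family is shown to be necessary.

Several ingredients are known. The statistic is equivalent to Rayleigh's [3] and to the sum of correlations used by Pesaran [4]. Gaussian comparisons for its null tail appear in [5], [6]. The Type I proof below uses the Gaussian linearization found in [7], and no novelty is claimed for it. The equicorrelated alternative is standard in correlation detection [8].

The closest work to the Type II proof is [9, Lemma 1], which bounds the tail of one sample correlation using Hotelling's analysis of its density; see also [10]. Here the algebraic inequality behind that lemma is applied to Mauchly's sphericity statistic [11]. This gives a pointwise bound that can be averaged over pairs. The averaging step is the known fact that $e$ times a geometric mean of p-values is a p-value, due to Mattner (see [12]).

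Section II reduces the test to the length of one vector. Section III-A contains the disproof and the corrected bounds, and Section III-B examines the second test of [1]. Section IV gives examples that can be checked by hand. Two lemmas are proved in the Appendix.

## II. The geometry of the test

### A. U-score representation of the data

Let $n,p\ge2$ and $d=n-1$. The data are $n$ independent rows with elliptical density
$$|\Sigma|^{-1/2}g\big((x-\mu)^T\Sigma^{-1}(x-\mu)\big),$$
where $\Sigma$ is positive definite. Fix a $d\times n$ matrix $\mathbf H$ with orthonormal rows orthogonal to $\mathbf 1$. If $x^{(i)}$ is the $i$-th column of the data, its U-score is
$$U_i=Y_i/\|Y_i\|,\qquad Y_i=\mathbf Hx^{(i)}\in\mathbb R^d .$$
The sample correlation of columns $i$ and $j$ is $r_{ij}=U_i^TU_j$. For normal data, the matrix $(Y_1,\dots,Y_p)$ has $d$ independent $N(0,\Sigma)$ rows.

Throughout, $Z$ is a standard normal vector in $\mathbb R^d$, independent of the data. Its direction is uniform and independent of its length. A bar denotes the average over the pairs $i<j$.

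### B. Statistical properties

The statistic $T$ of [1] is the average of $D_{ij}=\|U_i-U_j\|^2=2-2r_{ij}$. The random relabeling used in [1] does not change it. The parameter $\gamma$ of [1, (7)] satisfies $\mathbb E[T]=2(1-\gamma)$, so $\gamma=\mathbb E[\bar r]$.

As in [1], the threshold always satisfies $\tau\ge2/(p-1)$. Put
$$S=\sum_{i=1}^pU_i,\qquad Q=\frac{\|S\|^2}{p},\qquad t=\frac{(p-1)\tau}{2}\ge1 .$$

**Proposition 1.** *The identity $Q=1+(p-1)\bar r$ holds, and*
$$|T-2|>\tau\iff \bar r>\tau/2\iff Q>1+t. \tag{1}$$

*Proof:* Expanding $\|S\|^2$ gives the identity. Hence $\bar r\ge-1/(p-1)\ge-\tau/2$, and (1) follows from $T-2=-2\bar r$. ∎

## III. Correlation detection

The null hypothesis $\mathcal H_0$ is that the U-scores are jointly uniform, that is, independent and uniform on the unit sphere of $\mathbb R^d$. It holds for normal data with diagonal $\Sigma$. Write $\mathbb P_{\rm I}$ for the probability of rejection under $\mathcal H_0$, and $\mathbb P_{\rm II}$ for the probability of acceptance under a given alternative.

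### A. The squared distance test

This test rejects on the event (1). With $N=p(p-1)/4$, the assertions of [1, Prop. 5] are
$$\mathbb P_{\rm I}\le2e^{-N\tau^2},\tag{2}$$
$$\mathbb P_{\rm II}\le e^{-N(\gamma-\tau)^2}-e^{-N(\gamma+\tau)^2}\quad\text{if }2\gamma\ge\tau,\tag{3}$$
$$\mathbb P_{\rm II}\le 1-e^{-N(\gamma+\tau)^2}-e^{-N(\gamma-\tau)^2}\quad\text{if }2\gamma<\tau.\tag{4}$$
The following lower bounds limit what can be true.

**Proposition 2.** *If $\tau<2$, then*
$$\mathbb P_{\rm I}\ge\Big(\frac{2-\tau}{36}\Big)^{dp/2}.\tag{5}$$
*For normal data with $\Sigma=\mathbf I+a^2\mathbf 1\mathbf 1^T$ and $a>0$, the parameter $\gamma$ does not depend on $p$ and satisfies $0<\gamma\le a^2$. Moreover,*
$$\mathbb P_{\rm II}\ge\frac18\min\Big\{1,\frac{\tau}{8a^2}\Big\}^{d/2}.\tag{6}$$

*Proof:* Let $\delta=\sqrt{2-\tau}/2<1$. By comparison of volumes, a maximal $\delta$-separated subset of the sphere has at most $(1+2/\delta)^d\le(3/\delta)^d$ points. The open caps of Euclidean radius $\delta$ about these points cover the sphere, so each has probability at least $(\delta/3)^d$. If all $p$ scores fall in one fixed cap, then $T<4\delta^2=2-\tau$ and the test rejects. This proves (5).

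Under the stated alternative, write $Y_i=aF+G_i$, where $F,G_1,\dots,G_p$ are independent standard normal vectors. Given $F$, the scores are independent with common mean $M(aF)$, where
$$M(v)=\mathbb E\big[(v+Z)/\|v+Z\|\big].$$
Thus $\gamma=\mathbb E\|M(aF)\|^2$. Lemma 7 in the Appendix gives $0<\|M(v)\|\le\|v\|/\sqrt d$ for $v\ne0$, which proves the assertions about $\gamma$.

Let $y=\min\{1,\tau/(8a^2)\}$. On the event $\|F\|^2\le2dy$,
$$\mathbb E[Q\mid F]=1+(p-1)\|M(aF)\|^2\le1+t/2 .$$
On this event, Markov's inequality bounds the conditional probability of rejection by $(1+t/2)/(1+t)\le3/4$. Rescaling the normal integral by $\sqrt y\le1$ and applying Markov's inequality again gives
$$\mathbb P(\|F\|^2\le2dy)\ge y^{d/2}\,\mathbb P(\|F\|^2\le2d)\ge y^{d/2}/2 .$$
Multiplying by $1/4$ yields (6). ∎

**Proposition 3.** *For every $n\ge2$, each of (2), (3) and (4) fails for some normal distribution and some admissible $p$ and $\tau$.*

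*Proof:* For (2), take $\Sigma=\mathbf I$, fix $\tau\in(0,2)$ and let $p\to\infty$. The exponent in (5) is linear in $p$, whereas the exponent in (2) is quadratic.

For (3), take the alternative of Proposition 2 with $a=1$, fix $\tau\in(0,\gamma)$ and let $p\to\infty$. The right side of (3) tends to zero, whereas that of (6) is a positive constant.

For (4), fix $p\ge4$ and $\tau=2/(p-1)$, and let $a\to0$. Then $\gamma\to0$, so eventually $2\gamma<\tau$. Markov's inequality gives
$$\mathbb P_{\rm II}=\mathbb P(Q\le2)\ge\tfrac12\big(1-(p-1)\gamma\big)\to\tfrac12 .$$
The right side of (4) tends to $1-2e^{-p/(p-1)}\le1-2e^{-4/3}<0.48$. ∎

The proof in [1] has $2\gamma$ in the exponents where its statement has $\gamma$. The same examples refute that version.

The negative association of the distances asserted in [1, Lemma 8] is also false. Under $\mathcal H_0$ with $p\ge3$, the event $A=\{D_{12}<\frac14,\ D_{13}<\frac14\}$ is contained in $B=\{D_{23}<1\}$. The functions $-1_A$ and $-1_B$ are non-decreasing in disjoint sets of distances. Their covariance is nevertheless $\mathbb P(A)(1-\mathbb P(B))>0$.

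The next proposition replaces (2)–(4).

**Proposition 4.** *The Type I error probability satisfies*
$$\mathbb P_{\rm I}\le\big((1+t)e^{-t}\big)^{d/2}\le e^{-(n-1)(p-1)\tau/14}.\tag{7}$$
*For normal data with any $\Sigma$,*
$$\mathbb P_{\rm II}\le e^{2-(n-2)(2\gamma-\tau)^2/16}\quad\text{if }2\gamma\ge\tau,\tag{8}$$
$$\mathbb P_{\rm II}\ge1-e^{2-(n-2)(2\gamma-\tau)^2/16}\quad\text{if }2\gamma<\tau.\tag{9}$$

*Proof:* Let $U$ be uniform on the sphere and $\theta\in\mathbb R^d$. By Jensen's inequality,
$$\mathbb E(\theta^TZ)^{2k}=\mathbb E\|Z\|^{2k}\;\mathbb E(\theta^TU)^{2k}\ge d^k\,\mathbb E(\theta^TU)^{2k}.$$
Odd moments vanish, so summing the exponential series gives $\mathbb Ee^{\theta^TU}\le e^{\|\theta\|^2/(2d)}$. Under $\mathcal H_0$, for $0\le\lambda<1$, it follows that
$$\mathbb Ee^{\lambda dQ/2}=\mathbb Ee^{\sqrt{\lambda d/p}\,Z^TS}\le\mathbb Ee^{\lambda\|Z\|^2/2}=(1-\lambda)^{-d/2}.$$
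The first equality integrates over $Z$, and the inequality integrates over the independent scores. Markov's inequality with $\lambda=t/(1+t)$ gives the first bound in (7). The second follows from $\log(1+t)\le t\log2$ for $t\ge1$, together with $(1-\log2)/4>1/14$.

For (8) and (9), put $x=(n-2)(2\gamma-\tau)^2/16$. Both are trivial unless $x>2$, so assume this; in particular $n\ge3$. Let $\rho_{ij}$ be the population correlations. Lemma 8 in the Appendix provides exponential variables $E_{ij}$ of mean one, possibly dependent, such that
$$(r_{ij}-\rho_{ij})^2\le2E_{ij}/(n-2).$$
By convexity, $\Delta=\bar r-\bar\rho$ satisfies $\Delta^2\le2\bar E/(n-2)$. Therefore
$$(\bar r-\gamma)^2=(\Delta-\mathbb E\Delta)^2\le2\Delta^2+2\,\mathbb E[\Delta^2]\le\frac{4(\bar E+1)}{n-2}.$$
Acceptance when $2\gamma\ge\tau$ forces $|\bar r-\gamma|\ge|2\gamma-\tau|/2$, and so does rejection when $2\gamma<\tau$. In either case $\bar E\ge x-1$. Markov's inequality and convexity of the positive part give
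$$\mathbb P(\bar E\ge x-1)\le\mathbb E(\bar E-x+2)_+\le\mathbb E(E_{12}-x+2)_+=e^{2-x}.\qquad∎$$

Bound (7) recovers (2) whenever $n-1\ge7p\tau/2$. For fixed $\tau\in(0,2)$, (5) and (7) show that $-\log\mathbb P_{\rm I}$ has order $np$.

The order in (8) is also exact. Fix $\tau$ and $a$ in Proposition 2 with $\rho=a^2/(1+a^2)>\tau/2$. Since $|\gamma-\rho|=|\mathbb E\Delta|\le\sqrt{2/(n-2)}$, (6) and (8) show that $-\log\mathbb P_{\rm II}$ has order $n$ as $n\to\infty$, uniformly over admissible $p$.

For the whole elliptical family, weaker bounds hold, and decay in $n$ cannot be uniform in $g$.

**Proposition 5.** *For any $g$ and diagonal $\Sigma$, the probability of rejection is at most $\big((1+t)e^{-t}\big)^{1/2}$. For any $g$, any $\Sigma$ and $\tau<2$,*
$$\mathbb P_{\rm II}\le(2-2\gamma)/(2-\tau).$$
*For any $n$ and $\Sigma$, there is a sequence of decreasing generators $g$, each with all moments finite, along which $T$ converges in law to the statistic of two normal samples with covariance $\Sigma$.*

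*Proof:* For diagonal $\Sigma$, reflecting a column about its population mean preserves the law of the data. Thus $S$ has the law of $\sum_i\varepsilon_iU_i$, where the $\varepsilon_i$ are independent fair signs, independent of the data. Using $\cosh u\le e^{u^2/2}$ and convexity, for $0\le\lambda<1$,
$$\mathbb Ee^{\lambda Q/2}=\mathbb E\prod_i\cosh\big(\sqrt{\lambda/p}\,Z^TU_i\big)\le\frac1p\sum_i\mathbb Ee^{\lambda(Z^TU_i)^2/2}=(1-\lambda)^{-1/2}.$$
Taking $\lambda=t/(1+t)$ proves the first bound. The second is Markov's inequality for the event $T\ge2-\tau$.

For the last assertion, take independent $N(0,\Sigma)$ rows $(\xi_{k1},\dots,\xi_{kp})$. Multiply them by independent scales, uniform on $\{L,L^2,\dots,L^K\}$. The resulting finite normal mixture has a generator of the required kind.

With probability at least $1-n^2/K$, a single row $k$ has the largest scale. That row dominates every column as $L\to\infty$, so $r_{ij}\to\operatorname{sign}(\xi_{ki}\xi_{kj})$. These limits have the joint law of the correlations of two normal samples, for which $U_i=\operatorname{sign}Y_i$. Letting $L\to\infty$ and then $K\to\infty$ completes the proof. ∎

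In particular, for independent non-normal rows, diagonal $\Sigma$ need not imply $\mathcal H_0$.

### B. The entropy test

Divide the sphere into $m\ge2$ cells of equal measure, and let $\nu$ be the empirical distribution of the scores over the cells. The second test of [1] rejects when the entropy $H(\nu)$ is below a threshold $\eta$, taken here in $(0,\log m]$. The Type I bound asserted in [1, Prop. 6] is $e^{-p(\log m-\eta)}$. It needs a prefactor, and the usual one from the method of types [13] suffices.

**Proposition 6.** *The entropy test satisfies*
$$m^{1-p}\le\mathbb P_{\rm I}\le\binom{p+m-1}{m-1}e^{-p(\log m-\eta)}.$$
*In particular, the upper bound without the prefactor fails for $\eta<(\log m)/p$.*

*Proof:* With probability $m^{1-p}$ all scores share a cell, and then $H(\nu)=0$. For the upper bound, each sequence of type $\nu$ has probability $e^{-pH(\nu)}$ under independent sampling from $\nu$. There are thus at most $e^{pH(\nu)}$ such sequences, each of probability $m^{-p}$ under $\mathcal H_0$. The binomial coefficient counts the types. ∎

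The Type II exponent in [1, Prop. 6] is the minimum divergence of an accepted distribution from the marginal cell distribution. For normal data every score is marginally uniform, whatever $\Sigma$ is. The exponent is then zero, and that bound says only $\mathbb P_{\rm II}\le1$. No claim about it is made here for other generators.

## IV. Numerical results

The following examples concern the squared distance test on normal data.

Take $n=4$, $p=10$, $\tau=1$ and $\Sigma=\mathbf I$. The first coordinate of each score is uniform on $[-1,1]$. If all ten exceed $3/4$, then $Q>5.625>1+t=5.5$. Hence $\mathbb P_{\rm I}\ge8^{-10}>9\cdot10^{-10}$, whereas (2) asserts $\mathbb P_{\rm I}\le2e^{-22.5}<4\cdot10^{-10}$.

Next take $n=2$, $p=100$, $\tau=1/6$ and $\Sigma=\mathbf I+\mathbf 1\mathbf 1^T$. Given $F$, the scores are independent signs, positive with probability $\Phi(F)$, where $\Phi$ is the normal distribution function. Since $\Phi(F)$ is uniform on $[0,1]$, one has $\gamma=1/3$, and $S$ is uniform on $\{-100,-98,\dots,100\}$. The test accepts when $S^2\le925$. Hence $\mathbb P_{\rm II}=31/101$, whereas (3) asserts $\mathbb P_{\rm II}\le e^{-68.75}<10^{-29}$.

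## V. Conclusion

The squared distance test depends only on the length of the sum of the U-scores, and its claimed error exponents of order $p^2$ do not hold. At a fixed threshold, additional variates reduce the Type I error exponentially. They do not drive the worst-case Type II error to zero, because a common factor can be nearly constant over the $n$ samples with a probability independent of $p$. For normal data, Proposition 4 gives the correct orders of both exponents.

## Appendix

**Lemma 7.** *For $v\ne0$, the vector $M(v)=\mathbb E[(v+Z)/\|v+Z\|]$ satisfies $0<\|M(v)\|\le\|v\|/\sqrt d$.*

*Proof:* By rotation, assume $v=(b,0,\dots,0)$ with $b>0$. By symmetry, only the first coordinate of $M(v)$ can be nonzero. Shifting the normal density shows that it equals
$$e^{-b^2/2}\,\mathbb E\Big[\frac{Z_1}{\|Z\|}e^{bZ_1}\Big]=e^{-b^2/2}\sum_{k\ge0}\frac{b^{2k+1}}{(2k+1)!}\,\mathbb E\frac{Z_1^{2k+2}}{\|Z\|}>0 .$$
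Independence of length and direction, followed by monotonicity of $L^q$ norms, gives
$$\mathbb E\frac{Z_1^{2k+2}}{\|Z\|}=\mathbb E\big[Z_1^{2k+2}\big]\,\frac{\mathbb E\|Z\|^{2k+1}}{\mathbb E\|Z\|^{2k+2}}\le\frac{\mathbb E\big[Z_1^{2k+2}\big]}{\big(\mathbb E\|Z\|^{2k+2}\big)^{1/(2k+2)}}\le\frac{(2k+1)!}{2^kk!\,\sqrt d}.$$
The first coordinate is therefore at most $e^{-b^2/2}\,b\,e^{b^2/2}/\sqrt d=b/\sqrt d$. ∎

**Lemma 8.** *Let $r$ be the sample correlation of $n\ge3$ independent bivariate normal observations with correlation $\rho\in(-1,1)$. There is a function $E$ of the sample, exponentially distributed with mean one, such that $(r-\rho)^2\le2E/(n-2)$ almost surely.*

*Proof:* Scale the variances to one, and let $C$ be the resulting covariance matrix. Let $W$ be the Gram matrix of $Y_1,Y_2\in\mathbb R^d$. Since $d\ge2$, the matrix $A=C^{-1/2}WC^{-1/2}$ has the standard Wishart density, proportional to $(\det A)^{(d-3)/2}e^{-\operatorname{tr}A/2}$ on the positive definite matrices [14, Sec. 7.2]. Write
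$$A=\begin{pmatrix}s+u&v\\v&s-u\end{pmatrix},\qquad B=\frac{4\det A}{(\operatorname{tr}A)^2}=1-\frac{u^2+v^2}{s^2}.$$
Polar coordinates in $(u,v)$ show that, given $s$, the variable $B$ has density proportional to $b^{(d-3)/2}$ on $(0,1)$. Hence $B^{(d-1)/2}$ is uniform, and $E=-\frac{n-2}{2}\log B$ is exponential with mean one.

It remains to show that $B\le e^{-\delta^2}$, where $\delta=r-\rho$. Put $\ell_i=\|Y_i\|$ and $P=(1-\rho^2)(1-r^2)$. Since $\ell_1^2+\ell_2^2\ge2\ell_1\ell_2$,
$$B=\frac{4\ell_1^2\ell_2^2\,P}{(\ell_1^2+\ell_2^2-2\rho r\ell_1\ell_2)^2}\le\frac{P}{(1-\rho r)^2}=\frac{P}{P+\delta^2}.$$
With $h=\delta^2/4<1$, the arithmetic–geometric mean inequality gives
$$P=\big[(1+\rho)(1-r)\big]\big[(1-\rho)(1+r)\big]\le(1-\delta/2)^2(1+\delta/2)^2=(1-h)^2 .$$
Consequently
$$B\le\frac{(1-h)^2}{(1-h)^2+4h}=\Big(\frac{1-h}{1+h}\Big)^2\le e^{-4h}=e^{-\delta^2}.\qquad∎$$
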